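# A Short Proof of the Uniform Rate for Functional Data with Rough Sample Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of a process with rough paths is often smooth on either side of the diagonal. The reflected triangle estimator of Mohammadi and Panaretos exploits this, and their main theorem gives its almost sure uniform rate of convergence for any number of noisy measurements per curve. We give a short proof of this rate, based on one elementary inequality for scalar averages. The theorem has to be corrected first. It needs a smooth mean, a design density bounded below, a rescaled bandwidth for one of its two kernels, and a relation between the bandwidth and the number of moments. Counterexamples show that none of these can be omitted. We express the last requirement through an explicit remainder term. At the usual bandwidths, the stated rate holds with six moments under sparse sampling and with more than five under dense sampling, and neither threshold can be lowered.

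**Contents.** 1 Introduction · 2 Problem and Background · 3 Methodology and Theory · 4 Counterexamples · 5 Appendix

## 1. Introduction

Most analyses of functional data begin by estimating the mean and covariance of a random curve $X$ from noisy values of $n$ independent copies. A standard method pools the within-curve cross products and smooths them over the unit square (Yao, Müller and Wang [9], Li and Hsing [6], Zhang and Wang [10]). Its theory asks for a smooth covariance, which diffusions do not have. Mohammadi and Panaretos [7] observed that it is enough to smooth below the diagonal and reflect. Their Theorem 1 asserts that the resulting estimator attains the rate of [6].

Our purpose is to prove this rate simply. We keep their estimator, almost sure convergence, uniformity on the closed triangle, an arbitrary number of measurements per curve, and their pointwise moment condition of any order $\alpha>4$.

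The statement in [7] cannot be proved verbatim, because it is false as printed. (We refer throughout to the arXiv version.) Section 3.3 lists four corrections, and Section 4 shows that each is needed. The corrected theorem contains the whole range of bandwidths in which the truncation step of [7] is valid. It also covers dense sampling at the parametric rate, which that step does not reach. The proof of the theorem, in Section 5.1, uses no result from the smoothing or empirical process literature.

The closest earlier arguments are those of Li and Hsing [6] and Zhou, Wei and Yao [11], discussed in the next section. In other settings, Berger and Holzmann [1] obtain optimal uniform rates on the triangle for a fixed synchronous design, and Hu and Dette [5] obtain rates in probability for spline estimators under sub-Gaussian assumptions.

## 2. Problem and Background

Let $X$ be a process on $[0,1]$ with continuous paths, mean $\mu$, second moment function $G(s,t)=\mathbb E X(s)X(t)$ and covariance $C(s,t)=G(s,t)-\mu(s)\mu(t)$. Let $\{X_i\}$, $\{T_{ij}\}$ and $\{U_{ij}\}$, $i,j\ge1$, be mutually independent i.i.d. families of copies of $X$, design points and centred errors. At stage $n$ we observe the design points and the values

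$$Y_{ij}=X_i(T_{ij})+U_{ij},\qquad i\le n,\quad j\le r. \tag{2.1}$$

The number of measurements $r=r_n\ge2$ and the bandwidth $h=h_n\in(0,1]$ are deterministic sequences, not necessarily monotone. Put

$$\triangle=\{(s,t):0\le t\le s\le1\},\qquad \varepsilon=\frac{\log n}{n},\qquad b=1+\frac1{rh}.$$

The conclusion of [7, Theorem 1], for the estimator $\widehat G$ recalled in Section 3.2, is that almost surely

$$\sup_\triangle|\widehat G-G|=O\Big(\Big[h^{-4}\varepsilon\Big(h^4+\frac{h^3}r+\frac{h^2}{r^2}\Big)\Big]^{1/2}+h^2\Big). \tag{2.2}$$

The right side has the same order as $b\sqrt\varepsilon+h^2$. Three earlier routes to bounds of this form are relevant.

- Li and Hsing [6], following Härdle, Janssen and Serfling [4], reduce the problem to local increments of a weighted empirical distribution function. They treat signal and noise separately, truncate the observations, bound two truncation errors, and apply Bernstein's inequality on a grid. They assume $\mathbb E\sup_t|X(t)|^\alpha<\infty$ and the little-$o$ version of
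$$\varepsilon^{1-4/\alpha}=O\big(h^4+h^3/r+h^2/r^2\big). \tag{2.3}$$

- The argument in [7] uses Cramer's rule, a five-term decomposition, a further split into four regions, Fourier inversion, truncation and Bennett's inequality. Since cross products have $\alpha/2$ moments, its two requirements on the truncation level amount to (2.3). It also has a gap: absolute values are taken before Bennett's inequality is applied, so the summands are no longer centred.

- Zhou, Wei and Yao [11] point out that the earlier truncation fails to give the optimal rate under dense sampling, and overcome this by a double truncation. Their Theorem 3 bounds the expected uniform deviation of a kernel average, for a uniform design and under $\mathbb E\sup_t|X(t)|^\alpha<\infty$. It gives the optimal rates when $\alpha>6$.

## 3. Methodology and Theory

### 3.1 Motivation

The estimator depends on the data through two random measures on $\triangle$. One counts the pairs of design points, and the other weights each pair by its cross product. Three observations keep their analysis short.

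1. The mass of a rectangle is an average of $n$ independent scalars, one per curve. A single inequality (Lemma 1) bounds its deviation from its true mean under finitely many moments. There is no truncated estimator or truncation bias to analyse, and signal and noise are never separated.
2. A product of nonnegative monotone functions of the coordinates is a mixture of indicators of rectangles. This handles the centre, jumps and tails of the kernel at once.
3. The triangle contains a shrunken copy of itself at each of its points. One eigenvalue bound therefore covers the interior, the edges and the corners, and the normal equations need not be solved.

The ingredients have precedents. The reduction to a grid of rectangles comes from [4, 6]. Lemma 1 adapts the influence function device of Catoni [2], which we use to analyse an ordinary average. Bounding the smallest eigenvalue of the local design matrix is standard; see Tsybakov [8, Section 1.6] and, for the triangle, [1]. The form of the remainder below, including the quantity $h+\log n/r$, is due to [11], whose remainder is essentially ours with $\beta=\alpha/2$.

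### 3.2 The Reflected Triangle Estimator

Write $\sum_{j,k}^{(i)}$ for the sum over all $j,k\le r$ with $T_{ik}<T_{ij}$. This is the same as sorting the design points of curve $i$ and summing over $k<j$. For $(s,t)\in\triangle$, the estimator of [7] is $\widehat G(s,t)=\widehat a_0$, where $(\widehat a_0,\widehat a_1,\widehat a_2)$ minimises

$$\sum_{i=1}^n{\sum_{j,k}}^{(i)}\big\{Y_{ij}Y_{ik}-a_0-a_1(T_{ij}-s)-a_2(T_{ik}-t)\big\}^2\,W\Big(\frac{T_{ij}-s}h\Big)W\Big(\frac{T_{ik}-t}h\Big). \tag{3.1}$$

It is extended to the square by symmetry. The kernel $W$ may depend on $n$.

### 3.3 Asymptotic Theory

We use the following conditions.

- **C(0)** The design density satisfies $0<m_T\le f\le M_T<\infty$ on $[0,1]$.
- **C(1)** For some $\alpha>4$, $\mathbb E|U_{11}|^\alpha<\infty$ and $\sup_t\mathbb E|X(t)|^\alpha<\infty$.
- **C(2)** $G|_\triangle\in\mathcal C^2(\triangle)$. This holds if $C|_\triangle\in\mathcal C^2(\triangle)$ and $\mu\in\mathcal C^2[0,1]$.
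- **C(3)** $W$ is even and non-increasing on $[0,\infty)$, and for some $c_0\in(0,1)$ independent of $n$,
$$c_0\mathbf 1\{|u|\le c_0\}\le W(u)\le c_0^{-1}(1+|u|)^{-5}.$$

Fix any $\beta\in(1,\alpha)$ and set

$$q=\min\Big\{1,\;h+\frac{\log n}r\Big\},\qquad \kappa=h^{-2}q^{2-2/\beta},\qquad \rho=\varepsilon^{1-2/\alpha}\kappa,\qquad \delta=b\sqrt\varepsilon+\rho .$$

**Theorem 1.** *Assume C(0)–C(3) and $\delta\to0$. With probability one, (3.1) has a unique minimiser at every point of $\triangle$ for all large $n$, and*

$$\sup_\triangle|\widehat G-G|=O\big(b\sqrt\varepsilon+h^2+\rho\big).$$

*In particular, (2.2) holds whenever $\rho=O(b\sqrt\varepsilon+h^2)$.*

**Corollary 1.** *Assume C(0)–C(3) and that the rate in (2.2) tends to zero. Then (2.2) holds almost surely in each of the following cases:*

*(a) the bandwidth satisfies (2.3);*

*(b) $\alpha>6$ and $b\sqrt\varepsilon=O(h^2)$;*

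*(c) C(1) holds for every $\alpha$, and for some $\eta>0$ we have $b\sqrt\varepsilon\le n^{-\eta}$ and $h\ge n^{-1/\eta}$ for large $n$.*

**Corollary 2 (dense sampling).** *Assume C(0)–C(3), $1/r=O(h)$, and $n^{-a}\le h=O(\varepsilon^{1/4})$ for some $a<\alpha/4-1$. Then $\sup_\triangle|\widehat G-G|=O(\sqrt\varepsilon)$ almost surely.*

*Suppose also that $\mu\in\mathcal C^2[0,1]$, and let $\widehat\mu$ be the pooled local linear estimator with kernel $W$ and a bandwidth obeying the same constraints. Then $\widehat C(s,t)=\widehat G(s,t)-\widehat\mu(s)\widehat\mu(t)$ satisfies $\sup_\triangle|\widehat C-C|=O(\sqrt\varepsilon)$ almost surely.*

For bounded $r$ and $h=\varepsilon^{1/6}$, Corollary 1(a) applies when $\alpha\ge6$. For $h=\varepsilon^{1/4}$ and $r\ge1/h$, Corollary 2 applies when $\alpha>5$.

Apart from being stated for rates that tend to zero, Theorem 1 differs from the printed theorem in four respects.

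1. The printed theorem has neither the term $\rho$ nor a bandwidth condition (see Example 1).
2. In place of $f\ge m_T$, it asks only that intervals have positive probability (Example 2).
3. It assumes smoothness of $C$ only, although its proof expands $G$ (Example 3).
4. One of its two kernels satisfies C(3) as it stands. The other does so only after the bandwidth is rescaled (Example 4 and Section 5.2).

## 4. Counterexamples

These examples play no part in the proof of Theorem 1. They use the matrix $A$ and vector $S$ of (5.4), and Steps 1 and 2 of that proof. Throughout, $U=0$, and $g$ is a $\mathcal C^2$ function with values in $[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. From now on, $\lesssim$ denotes inequality up to a deterministic constant.

**Example 1 (heavy tails).** Take a uniform design and any kernel satisfying C(3). Suppose that $r\le n^{1/3}$ and $b\sqrt\varepsilon\le n^{-\eta}$ for some $\eta>0$ and all large $n$. Given $\alpha'>\alpha>4$, we construct a centred process satisfying C(1) and C(2) for which, with positive probability,

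$$\sup_\triangle|\widehat G-G|\gtrsim\frac{(nr)^{2/\alpha'}}{nr^2h^2}\quad\text{for infinitely many }n. \tag{4.1}$$

For $l\ge1$ let $n_l=2^l$, $w_l=1/(8r_{n_l})$ and $H_l=(n_lr_{n_l})^{1/\alpha'}$. Take independent variables $L,\Theta,e,e'$, where $\mathbb P(L=l)=2^{-l}$, $\Theta$ is uniform on $[\frac18,\frac38]$, and $e,e'$ are fair signs. Define

$$X(t)=H_L\Big\{e\,g\Big(\frac{t-\Theta}{w_L}\Big)+e'g\Big(\frac{t-\Theta-1/2}{w_L}\Big)\Big\}.$$

The two bumps have disjoint supports inside $[0,1]$. Condition C(1) holds because $\sup_t\mathbb E|X(t)|^\alpha\lesssim\sum_l2^{-l}H_l^\alpha w_l<\infty$. The event $L=l$ contributes to $G$ a function whose $\mathcal C^2$ norm is $\lesssim2^{-l}H_l^2/w_l\lesssim n_l^{8/(3\alpha')-2/3}$. This is summable, so C(2) holds.

Let $n=n_l$. Call a curve *special* if it has $L=l$, one design point on the central plateau of each bump, and all other design points outside both supports. This has probability

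$$2^{-l}r(r-1)w_l^2(1-4w_l)^{r-2}\ge\frac1{256\,n}.$$

So a special curve exists with probability at least $1-\exp(-1/256)$. The first such curve has exactly one nonzero cross product, $ee'H_l^2$, located at some $z\in\triangle$. Its weight in $\widehat G(z)$ is

$$\frac{W(0)^2(A^{-1})_{11}}{nr(r-1)h^2}\ge\frac{c_0^2}{A_{11}\,nr^2h^2}.$$

The matrix $A$ depends only on the design. Our assumptions force $h\ge n^{-5/6}$, so Steps 1 and 2 apply to the zero process, as in Corollary 1(c). Hence, with probability tending to one, $A$ is invertible and $A_{11}\lesssim1$ uniformly on $\triangle$.

Now condition on everything except the sign $e'$ of that curve. For at least one of its two values, $|\widehat G(z)-G(z)|\gtrsim H_l^2/(nr^2h^2)$. This event thus has probability bounded away from zero for large $l$, and the reverse Fatou lemma gives (4.1).

Two cases contradict (2.2).

- Let $r=2$, $h=\varepsilon^{1/6}$ and $\alpha<\alpha'<6$. Up to logarithms, (4.1) is $n^{2/\alpha'-2/3}$, whereas (2.2) is $n^{-1/3}$.
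- Let $h=\varepsilon^{1/4}$, $r=\lceil1/h\rceil$ and $\alpha<\alpha'<5$. Up to logarithms, (4.1) is $n^{5/(2\alpha')-1}$, whereas (2.2) is $n^{-1/2}$.

More generally, suppose $rh=O(1)$ in this example. Taking $\alpha'$ and $\beta$ close to $\alpha$ shows that $\rho$ is optimal up to an arbitrarily small power of $n$.

**Example 2 (a thin design).** Let $r=2$ and $h=\varepsilon^{1/6}$. Let $J_l=(2^{-l-1},2^{-l}]$, $l\ge1$, with midpoint $t_l$. Choose $n_l$ increasing so fast that $\varepsilon^{1/3}\le16^{-l}$ at $n=n_l$. Let $f=1/n_l$ on $J_l$, and let $f$ be the normalising constant on $(\frac12,1]$. This density is positive and bounded. For signs $e_l$, consider the deterministic $\mathcal C^2$ curve

$$X(t)=1+\sum_le_l8^{-l}g\big(2^{l+2}(t-t_l)\big).$$

With probability at least $1-2^{-l}$, the first $n_l$ curves have no design point in $J_l$. The data then do not depend on $e_l$, while $G(t_l,t_l)=(1+e_l8^{-l})^2$. If the signs are drawn at random, the error at stage $n_l$ is at least $8^{-l}$ with probability at least $1/4$. By the reverse Fatou lemma and Fubini's theorem, (2.2) fails with positive probability for some fixed choice of signs.

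**Example 3 (a rough mean).** Take a uniform design, $r=2$, $h=\varepsilon^{1/6}$ and $X(t)=|t-\frac12|$, so that $C=0$. Steps 1 and 2 do not use C(2), and with $\alpha=6$ they give $A=\mathbb EA+O(h^2)$ and $S=\mathbb ES+O(h^2)$. At $z=(\frac34,\frac12)$, condition C(3) shows that $\mathbb EA$ is diagonal up to $O(h^2)$ and that $(\mathbb ES)_1\gtrsim h$. Thus $\widehat G(z)\gtrsim h$ eventually. But $G(z)=0$, and (2.2) asserts an error $O(h^2)$.

**Example 4 (a shrinking kernel).** The kernel $W(u)=\exp(-|u|/\sigma_n)$ is admitted in [7] whenever $\exp(-1/\sigma_n)=O(h^4)$. Take $r=2$, $h=n^{-1/6}$ and $\sigma_n=n^{-1/4}$. The estimator is then the one with kernel $\exp(-|u|)$ and bandwidth $n^{-5/12}$. For any $\alpha>4$, Example 1 gives a process whose error is, with positive probability, $\gtrsim n^{-1/6}$ infinitely often. But (2.2) asserts $O(n^{-1/3}\sqrt{\log n})$.

## 5. Appendix

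### 5.1 Proofs

Besides the Borel–Cantelli lemma and the strong law of large numbers, we use Doob's maximal inequality for the reverse martingale of sample means [3, Chapter 4]. It states that for i.i.d. $\xi_j\ge0$ and $p>1$,

$$\mathbb E\sup_{m\ge1}\Big(\frac1m\sum_{j\le m}\xi_j\Big)^p\le\Big(\frac p{p-1}\Big)^p\,\mathbb E\xi_1^p. \tag{5.1}$$

**Lemma 1.** *Let $V_1,\dots,V_n$ be independent with $\mathbb EV_i^2\le v$, and let $\lambda,y>0$ and $p\ge1$. With probability at least $1-2e^{-y}$,*

$$\Big|\frac1n\sum_i(V_i-\mathbb EV_i)\Big|\le\lambda v+\frac y{n\lambda}+\frac{\lambda^{p-1}}n\sum_i|V_i|^p.$$

*Proof.* Let $\psi(x)=\max\{-1,\min\{x,1\}\}$. For all real $x$ we have $e^{\psi(x)}\le1+x+x^2$ and $x\le\psi(x)+|x|^p$. The first inequality gives $\mathbb Ee^{\psi(\lambda V_i)}\le\exp(\lambda\mathbb EV_i+\lambda^2v)$. By independence and Markov's inequality, with probability at least $1-e^{-y}$,

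$$\sum_i\psi(\lambda V_i)\le\lambda\sum_i\mathbb EV_i+n\lambda^2v+y.$$

Apply the second inequality and divide by $n\lambda$. Then repeat with $-V_i$. ∎

Given marks $Z_{ijk}$, define random signed measures on $\triangle$ by

$$\nu_i(B)=\frac1{r(r-1)h^2}{\sum_{j,k}}^{(i)}Z_{ijk}\mathbf 1\{(T_{ij},T_{ik})\in B\},\qquad \nu=\frac1n\sum_{i\le n}\nu_i .$$

**Lemma 2.** *Assume C(0), C(1) and $\delta\to0$. Let $Z_{ijk}\equiv1$ or $Z_{ijk}=Y_{ij}Y_{ik}$. Almost surely,*

$$\sup_R|\nu(R)-\mathbb E\nu(R)|=O(\delta),$$

*where $R$ ranges over all products of two intervals of length at most $h$.*

*Proof.* Put $\bar Y_{ij}=1+|Y_{ij}|$. Treating positive and negative parts separately, we may assume $0\le Z_{ijk}\le\bar Y_{ij}\bar Y_{ik}$. By Hölder's inequality and C(1), a mark or a product of two marks has bounded conditional mean given the design.

*A finite family suffices.* Let $\mathcal I$ be the family of intervals $[x,x')\subset[0,2]$ of length at most $2h$ with endpoints in $(h/n)\mathbb Z$, including the empty interval. Let $\mathcal R=\{I\times J:I,J\in\mathcal I\}$. Each $R\subset[0,1]^2$ in the statement satisfies $R^-\subset R\subset R^+$ for some $R^\pm\in\mathcal R$ whose areas differ by $O(h^2/n)$. Since $\nu\ge0$ and $\mathbb E\nu$ has density $O(h^{-2})$,

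$$|(\nu-\mathbb E\nu)(R)|\le\max_\pm|(\nu-\mathbb E\nu)(R^\pm)|+O(1/n).$$

As $1/n=O(\delta)$, it is enough to treat $R=I\times J\in\mathcal R$. Because $q\ge h$, we have $\delta\ge h^{-2/\beta}/n$, so $h\ge n^{-\beta/2}$ for large $n$. Hence $|\mathcal R|\le n^N$ for some constant $N$. Put $y=(N+3)\log n$.

*Second moment.* Expand $\nu_i(R)^2$ as a sum over two pairs of indices. For $d=2,3,4$, there are $O(r^d)$ terms with $d$ distinct indices. Such a term vanishes unless $d$ independent design points lie in $I\cup J$, which has probability $O(h^d)$. Therefore

$$\mathbb E\nu_i(R)^2\lesssim(rh)^{-4}\sum_{d=2}^4(rh)^d\le b^2. \tag{5.2}$$

*Size of one summand.* Let $F_i(I)$ be the fraction of $T_{i1},\dots,T_{ir}$ lying in $I$. Apply Lemma 1 to these $r$ indicators, with $v=2M_Th$, $\lambda=\frac12$ and $p=2$. It gives $F_i(I)\le6M_Th+4y/r$ except with probability $2e^{-y}$. By a union bound and Borel–Cantelli, almost surely for large $n$, we have $F_i(I)\lesssim q$ for all $i\le n$ and $I\in\mathcal I$. Hölder's inequality then yields

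$$\frac1r\sum_{j\le r}\bar Y_{ij}\mathbf 1\{T_{ij}\in I\}\lesssim q^{1-1/\beta}\Lambda_i,\qquad\text{where}\quad\Lambda_i=\sup_{m\ge1}\Big(\frac1m\sum_{j\le m}\bar Y_{ij}^\beta\Big)^{1/\beta}.$$

Multiplying the bounds for $I$ and $J$, we get

$$\nu_i(R)\lesssim\kappa\Lambda_i^2\qquad(i\le n,\ R\in\mathcal R). \tag{5.3}$$

The $\Lambda_i$ are i.i.d. and do not depend on $n$. Applying (5.1) conditionally on $X_i$, with $p=\alpha/\beta$, shows that $\mathbb E\Lambda_i^\alpha<\infty$. So $n^{-1}\sum_{i\le n}\Lambda_i^\alpha=O(1)$ almost surely.

*Conclusion.* Apply Lemma 1 to $V_i=\nu_i(R)$, with $p=\alpha/2$ and $\lambda=\varepsilon/\delta$. By a union bound, Borel–Cantelli, (5.2) and (5.3), almost surely

$$\max_{R\in\mathcal R}|(\nu-\mathbb E\nu)(R)|=O\Big(\lambda b^2+\frac\varepsilon\lambda+\lambda^{p-1}\kappa^p\Big)=O\Big(\frac{b^2\varepsilon}\delta+\delta+\frac{\rho^p}{\delta^{p-1}}\Big)=O(\delta).\qquad∎$$

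**Proof of Theorem 1.** Let $\pi$ be the measure above with marks $1$, and $\nu$ the one with marks $Y_{ij}Y_{ik}$. Then $\mathbb E\pi$ has density $h^{-2}f(x_1)f(x_2)$ on $\triangle$. Since the errors are centred and $j\ne k$, we also have $d\,\mathbb E\nu=G\,d\,\mathbb E\pi$.

Fix $z\in\triangle$. All bounds below are uniform in $z$. Write $u=(x-z)/h$, $K=W(u_1)W(u_2)$ and $\phi=(1,u_1,u_2)^\top$. With $\widehat\theta=(\widehat a_0,h\widehat a_1,h\widehat a_2)^\top$, the normal equations of (3.1) are

$$A\widehat\theta=S,\qquad A=\int K\phi\phi^\top d\pi,\qquad S=\int K\phi\,d\nu. \tag{5.4}$$

*Step 1: $A-\mathbb EA$ and $S-\mathbb ES$ are $O(\delta)$ almost surely.* Each entry is the integral of $u_1^{p_1}W(u_1)u_2^{p_2}W(u_2)$, with $p_1,p_2\in\{0,1,2\}$, against $\pi-\mathbb E\pi$ or $\nu-\mathbb E\nu$.

Consider a square $u\in[m_1,m_1+1)\times[m_2,m_2+1)$, with $m_1,m_2\in\mathbb Z$. There, each of the four factors is a monotone function $F$ of one coordinate and has constant sign. Write $|F|=\int_0^{\sup|F|}\mathbf 1\{|F|>\tau\}\,d\tau$, and note that each set $\{|F|>\tau\}$ is an interval.

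Multiplying the four representations expresses the integrand on this square, up to sign, as a mixture of indicators of rectangles. In the variable $x$, these have sides at most $h$. The total weight of the mixture is the product of the four suprema, which is $\lesssim(1+|m_1|)^{-3}(1+|m_2|)^{-3}$ by C(3). These weights are summable over $\mathbb Z^2$, so Lemma 2 gives the claim.

*Step 2: $\|A^{-1}\|=O(1)$ almost surely.* By convexity, $\triangle$ contains $z+c_0h(\triangle-z)$. On this set $|u_1|,|u_2|\le c_0$, so $K\ge c_0^2$. Hence, for every unit vector $w\in\mathbb R^3$,

$$w^\top(\mathbb EA)w\ge c_0^2m_T^2\int_{c_0(\triangle-z)}(w^\top\phi)^2\,du .$$

The right side does not depend on $n$, and it is a positive continuous function of $(z,w)$ on a compact set. So the smallest eigenvalue of $\mathbb EA$ is bounded away from zero. By Step 1 and $\delta\to0$, the same holds for $A$ when $n$ is large.

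*Step 3: the error.* Let $\theta=(G(z),h\partial_1G(z),h\partial_2G(z))^\top$, which is bounded. By (5.4),

$$A(\widehat\theta-\theta)=(S-\mathbb ES)-(A-\mathbb EA)\theta+\int K\phi\,(G-\phi^\top\theta)\,d\,\mathbb E\pi .$$

The first two terms are $O(\delta)$ by Step 1. Taylor's formula on the convex set $\triangle$ gives $|G(x)-\phi^\top\theta|\lesssim h^2|u|^2$. The last term therefore has norm $\lesssim h^2\int_{\mathbb R^2}K|\phi||u|^2du\lesssim h^2$. By Step 2, $\widehat\theta-\theta=O(\delta+h^2)$, and its first coordinate is $\widehat G(z)-G(z)$. ∎

**Proof of Corollary 1.** It suffices to show that $\rho=O(b\sqrt\varepsilon+h^2)$, which also gives $\delta\to0$. In case (a), $q\le1$ and (2.3) give $\rho\le\sqrt\varepsilon\,h^{-2}\varepsilon^{1/2-2/\alpha}\lesssim b\sqrt\varepsilon$. For the other cases, $q\le bh\log n$ gives

$$\rho\le\varepsilon^{1-2/\alpha}\,b^{2-2/\beta}\,h^{-2/\beta}\log^2n. \tag{5.5}$$

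In case (b), take $\beta=3$. Then $\rho\le(b\sqrt\varepsilon)^{4/3}h^{-2/3}\varepsilon^{1/3-2/\alpha}\log^2n=o(h^2)$. In case (c), $\rho\le b\sqrt\varepsilon\,n^{-\eta+2/\alpha+2/(\beta\eta)}\log^2n$, and we take $\alpha$ and $\beta$ large. ∎

**Proof of Corollary 2.** Here $b=O(1)$, so (5.5) gives $\rho/\sqrt\varepsilon\lesssim n^{-1/2+2/\alpha+2a/\beta}\log^3n$. The exponent is negative for $\beta$ close to $\alpha$. This proves the claim for $\widehat G$.

For $\widehat\mu$, repeat the proofs of Lemma 2 and Theorem 1 on $[0,1]$, with $\nu_i(I)=(rh)^{-1}\sum_{j\le r}Z_{ij}\mathbf 1\{T_{ij}\in I\}$ and marks $Z_{ij}\equiv1$ or $Z_{ij}=Y_{ij}$. The right sides of (5.2) and (5.3) become $b$ and $\kappa^{1/2}\Lambda_i$. These are no larger than before, since $b,\kappa,\Lambda_i\ge1$. So $\sup|\widehat\mu-\mu|=O(\sqrt\varepsilon)$ almost surely, and the claim for $\widehat C$ follows. ∎

**Remark.** Theorem 1 also holds if the $T_{ij}$ are independent with different densities, all between $m_T$ and $M_T$. The density of $\mathbb E\pi$ obeys the same bounds, and only the estimate $\sum_{i\le n}\Lambda_i^\alpha=O(n)$ needs a further argument. Given $X_i$, each $\bar Y_{ij}$ exceeds $\tau$ with probability at most

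$$\min\Big\{1,\;M_T\int_0^1\mathbb P\big(1+|X_i(t)+U_{i1}|>\tau\mid X_i\big)\,dt\Big\}.$$

Quantile coupling bounds the $\bar Y_{ij}$ by conditionally i.i.d. variables with this tail. These have a finite moment of order $\alpha$ and form i.i.d. rows, so (5.1) and the strong law apply to them.

### 5.2 Choice of Kernel Function

Two kernels are proposed in [7, (3.4) and (3.5)], both depending on a sequence $\sigma_n\to0$. They are described there as symmetric, so we read $|u|$ for $u$ in their exponents.

The kernel (3.5) of [7] equals $\exp(-|u|/\sigma_1)$ for $|u|<1$ and $\exp(-|u|/\sigma_n)$ for $|u|\ge1$. Once $\sigma_n\le\sigma_1$, it is non-increasing in $|u|$, at most $\exp(-|u|/\sigma_1)$ everywhere, and at least $\exp(-1/\sigma_1)$ on $(-1,1)$. It therefore satisfies C(3), with no condition on how fast $\sigma_n$ tends to zero.

The kernel (3.4) of [7] equals $\exp(-|u|/\sigma_n)$ for all $u$. Using it with bandwidth $h$ is the same as using $\exp(-|u|)$ with bandwidth $\sigma_nh$. Theorem 1 therefore applies with $\sigma_nh$ in place of $h$, and Example 4 shows that this replacement cannot be omitted.

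Condition C(3) also covers the uniform, Epanechnikov and Gaussian kernels. In particular, the asymptotic theory does not need a kernel of unbounded support: by Step 2, the estimator almost surely exists on all of $\triangle$ for large $n$.
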